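\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\cost}{cost}

\title{Sharp range capture and optimal allocation\\ for degree-stratified randomized projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degree-stratified randomized projection computes a spectral embedding from a block-diagonal Gaussian test matrix with one block per degree stratum. For a target eigenspace of dimension $k$, the error bound of Eom, Hwang, Kim, and Jang requires more than $4k$ columns in every stratum. We determine the contribution of the test matrix to the error for every target eigenspace and every allocation of the columns. It is given by an explicit deterministic functional. Our upper and lower bounds agree up to factors $1\pm\eps$ in the value and in the allocation, together with $O_\eps(\log k)$ columns per stratum. They need no incoherence, conditioning, or oversampling assumption. As consequences, we obtain the sharp leading constant in the earlier bound, extend that bound to strata with a single column, and characterize the smallest total sketch dimension that reaches a prescribed angle to the target eigenspace.
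\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral clustering partitions a graph by grouping the rows of a matrix of leading eigenvectors \cite{vL}. On large graphs, these eigenvectors are often approximated by a randomized range finder, which applies a power of the graph operator to a random test matrix. For a dense Gaussian test matrix, the resulting angles are well understood \cite{HMT,Sai,WT}.

Eom, Hwang, Kim, and Jang \cite{EHKJ} introduced degree-stratified randomized projection (DS-RP), in which a stratum of $n_j$ nodes of similar degree receives its own Gaussian block with $\ell_j$ columns. Their main theorem bounds the error by the contraction factor of subspace iteration times $5/\sqrt\Phi$, where $\Phi$ is an E-optimal design criterion. The proof embeds the target eigenspace in each stratum separately and therefore needs $\ell_j>4k$ for all $j$. Their refinement \cite[Theorem~B.3]{EHKJ} admits smaller blocks, but it discards every block with fewer columns than the local rank of the eigenspace. The question is what such blocks achieve together, and whether $\Phi$ still describes it.

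Several lines of work bear on this question. Srinivasa, Davenport, and Romberg \cite{SDR} show that a block-diagonal Gaussian matrix is a subspace embedding when the block sizes follow certain coherence parameters. This is a sufficient condition with unspecified constants. Sharp spectral edges come from free probability. Lehner \cite{Leh} and Parmaksiz and van Handel \cite{PvH} give variational formulas for the edges of free operators, and strong convergence \cite{CM} and intrinsic freeness \cite{BBvH,BCSvH,BKNPW} transfer them to random matrices. The errors in these transfers are additive. In a stratified sketch, the strata contribute on very different scales, and the eigenvalue of interest can be arbitrarily smaller than such an error (Section~\ref{ssec:example}).

In this paper, we answer the question with relative error. The contributions are the following.
\begin{itemize}
\item We introduce a functional $\Psi\le\Phi$ and prove that it bounds the angle between the target eigenspace and the test matrix from both sides, for all inputs (Theorem~\ref{thm:main}).
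\item We replace the condition $\ell_j>4k$ by conditions on the leverage of a single column, and the constant $5$ by an asymptotically sharp one (Corollary~\ref{cor:phi}). Under the original hypotheses, the constant $2$ is valid (Proposition~\ref{prop:two}).
\item We characterize the optimal total sketch dimension, and we give an allocation that attains it up to the slack in Theorem~\ref{thm:main} (Corollary~\ref{cor:design}).
\item We show that $\Phi$ can overestimate the quality of the sketch by an unbounded factor, even with more than $10k$ columns in total.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and recalls the earlier bound. Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spectral clustering}

Consider a connected graph on $n$ nodes with adjacency matrix $A$ and degree matrix $D$. Let $1=\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $T=\frac12(I+D^{-1/2}AD^{-1/2})$, with orthonormal eigenvectors $\bs u_1,\dots,\bs u_n$, and put $T_\perp=T-\bs u_1\bs u_1^\top$. The target eigenspace is the range of $Z=[\bs u_2,\dots,\bs u_{k+1}]$, where $\mu_{k+1}>\mu_{k+2}$. Our $k$ is the signal dimension $k_\star$ of \cite{EHKJ}. We write $\norm\cdot$ for the Euclidean and spectral norms, and $C$ for absolute constants.

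\subsection{Degree-stratified range finder}

Let $\mathcal B_1,\dots,\mathcal B_s$ be a partition of the nodes, with $n_j=|\mathcal B_j|$. DS-RP uses dyadic degree classes, but our results hold for any partition. An \emph{allocation} is an integer vector $\bs\ell$ with $0\le\ell_j\le n_j$, and we set $\alpha_j=\ell_j/n_j$ and $\ell=\sum_j\ell_j$. The test matrix $\Omega$ is block diagonal with independent standard Gaussian blocks $\Omega_j\in\R^{n_j\times\ell_j}$; the scaling of the blocks is immaterial. The method computes an orthonormal basis $Q$ of $\range(T_\perp^{2q+1}\Omega)$. Its error is the angle $\vartheta$ defined by $\sin\vartheta=\norm{(I-QQ^\top)Z}$.

Let $V_j\in\R^{n_j\times k}$ consist of the rows of $Z$ in $\mathcal B_j$. The stratum leverage matrices $W_j=V_j^\top V_j$ sum to $I$. For $\bs c\in\R^s$, put
\[
W(\bs c)=\sum_jc_jW_j,\qquad \Phi=\lambda_{\min}(W(\bs\alpha)),\qquad \rho=(\mu_{k+2}/\mu_{k+1})^{2q+1}.
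\]
Theorem~4.1 of \cite{EHKJ} states that if $t>0$ and
\begin{equation}\label{eq:old}
\sqrt{\ell_j}\ge2(\sqrt k+t)\qquad\text{for all }j,
\end{equation}
then $\sin\vartheta\le5\rho/\sqrt\Phi$ with probability at least $1-2se^{-t^2/2}$.

Let $\Pi_j$ be the orthogonal projector onto $\range(\Omega_j)$. These projectors are independent and uniformly distributed, and their direct sum $\Pi$ projects onto $\range(\Omega)$. Define
\[
M=Z^\top\Pi Z=\sum_jV_j^\top\Pi_jV_j,\qquad \Lambda=\lambda_{\min}(M).
\]
Thus $\Lambda$ is the squared cosine of the largest angle from $\range(Z)$ to $\range(\Omega)$, whereas $\Phi=\lambda_{\min}(\E M)$. The following two-sided form of the usual structural bound \cite{HMT,Sai} reduces the analysis to $\Lambda$.

\begin{proposition}\label{prop:structural}
If $\Lambda=0$, then $\vartheta=\pi/2$. Otherwise, with $\omega=\norm{\Pi\bs u_1}^2$,
\[
\Bigl(\frac{\mu_n}{\mu_2}\Bigr)^{4q+2}\Bigl(\frac{1-\omega}{\Lambda}-1\Bigr)\le\tan^2\vartheta\le\rho^2\Bigl(\frac1\Lambda-1\Bigr).
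\]
\end{proposition}

The term $\omega$ is due to the deflation. Its mean is $\sum_j\alpha_j\pi_j$, where $\pi_j$ is the fraction of the total degree that lies in $\mathcal B_j$. Apart from this term, the two bounds coincide when $\mu_2=\mu_{k+1}$ and $\mu_{k+2}=\mu_n$. Appendix~\ref{app:A} contains the proof.

\section{Analysis of the stratified sketch}\label{sec:analysis}

The results of this section are proved in Appendix~\ref{app:B}.

\subsection{Range capture for an arbitrary allocation}

A \emph{design} is a pair $(\bs c,\lambda)$ with $\bs c\in[0,1]^s$, $\lambda>0$, and $W(\bs c)\succ\lambda I$. Its cost in stratum $j$ is
\begin{equation}\label{eq:cost}
\cost_j(\bs c,\lambda)=c_jn_j+c_j(1-c_j)\tr\bigl((W(\bs c)-\lambda I)^{-1}W_j\bigr).
\end{equation}
The first term is the number of columns for which $\E\Pi_j=c_jI$. The second term will pay for the fluctuations. For a budget $\bs x\in[0,\infty)^s$, define
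\[
\Psi(\bs x)=\sup\bigl\{\lambda:\ (\bs c,\lambda)\text{ is a design and }\cost_j(\bs c,\lambda)\le x_j\text{ for all }j\bigr\},
\]
with $\sup\emptyset=0$. The function $\Psi$ is nondecreasing, and $\Psi(\bs\ell)\le\Phi$. In the next theorem, scalar operations on $\bs\ell$ act entrywise, and $(x)_+=\max\{x,0\}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps,\delta\le\frac12$, and put
\[
h_-=256\,\eps^{-3}\log(7k/\delta),\qquad h_+=C\eps^{-56}\log(7k/\delta).
\]
For every $Z$, every partition, and every allocation, each of the inequalities
\begin{equation}\label{eq:main}
(1-\eps)\,\Psi\bigl(((1-\eps)\bs\ell-h_-)_+\bigr)\ \le\ \Lambda\ \le\ (1+\eps)\,\Psi\bigl((1+\eps)\bs\ell+h_+\bigr)
\end{equation}
holds with probability at least $1-\delta$. In particular, if the left-hand side $\Psi_-$ of \eqref{eq:main} is positive, then $\tan\vartheta\le\rho\sqrt{1/\Psi_--1}$ with probability at least $1-\delta$.
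\end{theorem}

The numbers $h_\pm$ do not depend on $n$, on $s$, or on the matrices $W_j$, and \eqref{eq:main} has no additive error in $\Lambda$. We have not optimized the powers of $\eps$.

Two special cases connect $\Psi$ with known formulas. For a single stratum with $k<\ell<n$, maximizing $c-kc(1-c)/(\ell-cn)$ over $0<c<\ell/n$ gives
\begin{equation}\label{eq:wachter}
\Psi(\ell)=\Bigl(\sqrt{\tfrac\ell n\bigl(1-\tfrac kn\bigr)}-\sqrt{\tfrac kn\bigl(1-\tfrac\ell n\bigr)}\Bigr)^2,
\end{equation}
which is the lower edge of Wachter's law \cite{Wac}. If the factors $1-c_j$ are omitted from \eqref{eq:cost}, then $\Psi$ becomes the formula of \cite[Corollary~1.3]{PvH} for the free model of a Gaussian matrix with $\ell_j$ columns of covariance $W_j/n_j$.

The left inequality in \eqref{eq:main} follows from a more precise statement, in which a stratum may contribute with a single column.

\begin{theorem}\label{thm:design}
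Let $(\bs c,\lambda)$ be a design, let $0<\eps<1$, and let $\sigma>0$. Suppose that every $j$ with $c_j>0$ and $\ell_j<n_j$ satisfies
\[
\cost_j(\bs c,\lambda)\le(1-\eps)\ell_j,\qquad c_j\norm{W(\bs c)^{-1/2}W_jW(\bs c)^{-1/2}}\le\sigma^2\ell_j .
\]
Then $\Prob\{\Lambda\le(1-\eps)\lambda\}\le7k\exp\bigl(-\eps^3/(256\sigma^2)\bigr)$.
\end{theorem}

Since $c_jW_j\preceq W(\bs c)$, the second condition is automatic when $\ell_j\ge\sigma^{-2}$.

\subsection{Bounds in terms of the design criterion}

Assume that $\ell_j\ge1$ for all $j$, and define
\[
\kappa=\max_j\frac{\tr(W(\bs\alpha)^{-1}W_j)}{n_j},\qquad
\sigma_0^2=\max_j\frac{\norm{W(\bs\alpha)^{-1/2}W_jW(\bs\alpha)^{-1/2}}}{n_j}.
\]
The first ratio is the leverage of one column of $\Omega_j$; these leverages sum to $k$ over the $\ell$ columns. The second ratio is the largest share of one column in a single direction. We always have $\kappa\le k/\min_j\ell_j$ and $\sigma_0^2\le1/\min_j\ell_j$.

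\begin{corollary}\label{cor:phi}
If $0<\eps<1-\sqrt\kappa$, then, with probability at least $1-7k\exp(-\eps^3/(256\sigma_0^2))$,
\[
\Lambda\ge(1-\sqrt\kappa-\eps)^2\,\Phi
\qquad\text{and}\qquad
\tan\vartheta\le\frac{\rho}{(1-\sqrt\kappa-\eps)\sqrt\Phi}.
\]
\end{corollary}

For example, if $W_j=(n_j/n)I$, then $\kappa=k/\ell$ and $\sigma_0^2=1/\ell$ for every allocation, including $\ell_j=1$ for all $j$. The factor $(1-\sqrt\kappa)^2$ cannot be increased, by Theorem~\ref{thm:main} and \eqref{eq:wachter} with $k/\ell$ fixed, $k\to\infty$, and $n/\ell\to\infty$. For Gaussian series, lower bounds with this leading constant are known from \cite{BBvH}.

The numerical constant in the probability makes Corollary~\ref{cor:phi} a statement about large sketches. The following elementary bound improves \cite[Theorem~4.1]{EHKJ} over its entire range of parameters.

\begin{proposition}\label{prop:two}
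Under \eqref{eq:old}, we have $\Lambda\ge\Phi/4$, and hence $\tan\vartheta\le2\rho/\sqrt\Phi$, with probability at least $1-se^{-t^2/2}$.
\end{proposition}

\subsection{Optimal allocation}

For $0<\lambda<1$, define
\[
\ell^*(\lambda)=\inf_{\bs c}\sum_j\cost_j(\bs c,\lambda),\qquad
\ell_E(\lambda)=\min\Bigl\{\sum_jc_jn_j:\ \bs c\in[0,1]^s,\ W(\bs c)\succeq\lambda I\Bigr\},
\]
where the infimum is over the designs of level $\lambda$. The number $\ell_E(\lambda)$ is the budget that the criterion $\Phi$ predicts, and $\ell^*(\lambda)$ is the budget that is needed.

\begin{corollary}\label{cor:design}
Let $\eps,\delta,h_\pm$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Some allocation with $\ell\le\ell^*(\lambda)/(1-\eps)+s(h_-+2)$ satisfies $\Prob\{\Lambda\ge(1-\eps)\lambda\}\ge1-\delta$.
\item[(ii)] Every allocation with $\Prob\{\Lambda>(1+\eps)\lambda\}>\delta$ satisfies $\ell\ge(\ell^*(\lambda)-sh_+)/(1+\eps)$.
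\item[(iii)] We have $\ell_E(\lambda)\le\ell^*(\lambda)$, and $\ell^*((1-\theta)\lambda)\le\ell_E(\lambda)+k/\theta$ for $0<\theta<1$.
\item[(iv)] If $W_j=\pi_jI$ for all $j$, then the infimum defining $\ell^*(\lambda)$ may be restricted to vectors $\bs c$ with at most one entry outside $\{0,1\}$.
\end{enumerate}
\end{corollary}

By (i) and (iii), any fixed fraction of the E-optimal value is reached with an overhead of $O(k+s\log(k/\delta))$ columns, whereas \eqref{eq:old} alone demands more than $4sk$. The assumption in (iv) is the idealization used in \cite{EHKJ} for the degree-corrected stochastic block model. In that case $\Psi$ depends only on $k$ and the degrees, and it suffices to consider allocations in which every stratum but one is either sketched completely or omitted.

\subsection{Ritz vectors and spectral embedding}

Let $U$ contain at least $k$ leading Ritz vectors of $T_\perp$ on $\range(Q)$, and let $\gamma=\mu_{k+1}-\mu_{k+2}$. Theorem~4.3 of \cite{EHKJ} states that $\norm{(I-UU^\top)Z}\le(1+\mu_2^2/(4\gamma^2))^{1/2}\sin\vartheta$. Each of our bounds therefore passes to the computed embedding. In particular, if $\Psi_->0$, then with probability at least $1-\delta$,
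\[
\norm{(I-UU^\top)Z}\le\rho\,\sqrt{1+\frac{\mu_2^2}{4\gamma^2}}\,\sqrt{\frac1{\Psi_-}-1}.
\]

\subsection{Illustration with a stratum of hubs}\label{ssec:example}

Let $s=2$, $W_1=W_2=\frac12I$, and $n_1=2k$, so that a few hubs carry half of the leverage. Take $\ell_1=k/2$ and $\ell_2=10k$. Then $\Phi>1/8$ for all $n_2$. In contrast, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:example}
\Lambda=(1+o(1))\,\frac{(\sqrt{\ell_2}-\sqrt{k-\ell_1})^2}{2n_2}
\end{equation}
in probability, as $k\to\infty$ and $n_2/k\to\infty$ at any rate. The hub columns take care of $\ell_1$ directions, and the large stratum must cover the other $k-\ell_1$. Hence $\Lambda/\Phi\to0$, and a bound in terms of $\Phi$ needs a hypothesis such as $\kappa<1$.

\section{Conclusion}\label{sec:conclusion}

A stratified Gaussian test matrix enters the error bound of DS-RP through the number $\Lambda$. We showed that $\Lambda$ is described by the functional $\Psi$, with relative error and for every allocation. This removes the need to oversample the whole target eigenspace in each stratum, gives a condition under which $\Phi$ is adequate, and identifies the optimal budget.

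Some points are not settled here. The constants in Theorem~\ref{thm:main} are too large to certify sketches with a few dozen columns, and we expect that both powers of $\eps$ can be reduced to $\eps^{-2}$. Our sharpness statements concern $\Lambda$; for a decaying spectrum, Proposition~\ref{prop:structural} only brackets the effect of the iteration. The CountSketch variant is not covered, because the proofs use rotation invariance.

\appendix

\section{Proof for Section~\ref{sec:prelim}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:structural}]
Let $Z_c$ contain the remaining eigenvectors, and write $T_\perp^{2q+1}=Z\Sigma Z^\top+Z_c\Sigma_cZ_c^\top$. If $\Lambda=0$, then $Z^\top T_\perp^{2q+1}\Omega=\Sigma Z^\top\Omega$ has rank less than $k$, so $\vartheta=\pi/2$.

Let $P$ be the projector onto a subspace $\mathcal S$ for which $N=Z^\top PZ$ is nonsingular. The matrices $X$ with $\range(X)\subseteq\mathcal S$ and $Z^\top X=I$ have the form $X=PZN^{-1}+X_1$ with $Z^\top X_1=0$, and then $X^\top X=N^{-1}+X_1^\top X_1$. Hence the squared tangent $\norm{N^{-1}}-1$ is the minimum of $\norm L^2$ subject to $\range(Z+Z_cL)\subseteq\mathcal S$.

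If $L$ is admissible for $\range(\Omega)$, then $\Sigma_cL\Sigma^{-1}$ is admissible for $\range(Q)$. This proves the upper bound. For the lower bound, we may assume that $\mu_n>0$ and $\omega<1$. If $L$ is admissible for $\range(Q)$, then $\Sigma_c^\dagger L\Sigma$ is admissible for $\mathcal S=\range[\Omega,\bs u_1]$, and its norm is at most $(\mu_2/\mu_n)^{2q+1}\norm L$. For this subspace, $Z^\top\bs u_1=0$ and the Cauchy--Schwarz inequality give
\[
N=M+\frac{Z^\top\Pi\bs u_1\bs u_1^\top\Pi Z}{1-\omega}\preceq\frac{M}{1-\omega}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}\label{app:B}

To bound $\Lambda$ from below, we regard $M$ as a multiplication operator and bound it on polynomials of low degree. For Gaussian matrices, this point of view leads to creation and annihilation operators; see \cite{BKNPW} for its use in matrix concentration. For random projectors, we use the generators of rotations. To bound $\Lambda$ from above, we construct a design from an averaged resolvent, after a reweighting that brings the strata to a common scale.

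For random vectors, $\ip fg=\E f^\top g$ and $\norm f_{L^2}^2=\ip ff$. We write $\Pi_j^\perp=I-\Pi_j$. In the lemmas, $1\le\ell_j\le n_j$, the matrices $X_j\in\R^{n_j\times k}$ are deterministic, and
\[
M_X=\sum_jX_j^\top\Pi_jX_j .
\]

\subsection{Rotation generators}

For $a,b\in\mathcal B_j$, let $E_{ab}=e_ae_b^\top-e_be_a^\top$. Let $L_{ab}$ differentiate a function of $(\Pi_1,\dots,\Pi_s)$ along $\Pi_j\mapsto e^{-tE_{ab}}\Pi_je^{tE_{ab}}$ at $t=0$, so that $L_{ab}\Pi_j=\Pi_jE_{ab}-E_{ab}\Pi_j$. Rotation invariance gives $\E L_{ab}\phi=0$ for Lipschitz functions $\phi$. If a scalar function $\phi$ has the symmetric gradient $\Gamma$ with respect to $\Pi_j$, then
\begin{equation}\label{eq:grad}
L^{(j)}\phi:=(L_{ab}\phi)_{a,b\in\mathcal B_j}=2(\Pi_j\Gamma-\Gamma\Pi_j).
\end{equation}
For $f$ with values in $\R^{n_j}$, define $(\cL_jf)_a=\sum_{b\in\mathcal B_j}L_{ab}f_b$. This operator is symmetric, because $L_{ab}$ is skew-symmetric and $L_{ba}=-L_{ab}$.

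For a symmetric matrix $G$, direct expansion gives
\begin{equation}\label{eq:sum}
\sum_be_b^\top G\,(L_{ab}\Pi_j)=e_a^\top\bigl(\Pi_jG-G\Pi_j+\tr(G)\Pi_j-\tr(G\Pi_j)I\bigr).
\end{equation}
By \eqref{eq:grad}, $(L^{(j)}\phi)\Pi_j=\Pi_j^\perp(L^{(j)}\phi)$. Apply the product rule to $\Pi_j\phi v$, with $v$ constant, and use \eqref{eq:sum} with $G=I$. This yields the operator identity
\begin{equation}\label{eq:comm}
\cL_j\Pi_j=\Pi_j^\perp\cL_j+n_j\Pi_j-\ell_jI .
\end{equation}

\begin{lemma}\label{lem:one}
Let $\nu_j(t)$ be the distance from $t$ to $[0,n_j]$, and let $0<c<\alpha_j$. As quadratic forms on polynomials with values in $\R^{n_j}$,
\[
c-\frac{c}{\ell_j-cn_j}\bigl((1-c)\cL_j+\nu_j(\cL_j)\bigr)\ \preceq\ \Pi_j\ \preceq\ \frac2{n_j}\bigl(\ell_j+\cL_j+2\nu_j(\cL_j)\bigr).
\]
\end{lemma}

\begin{proof}
We drop the index $j$ in this proof. Identity \eqref{eq:comm} gives $\Pi\cL\Pi=(n-\ell)\Pi$ and $\Pi^\perp\cL\Pi^\perp=\ell\Pi^\perp$. Writing it as $\cL\Pi+\Pi\cL=\cL+n\Pi-\ell I$ and taking the commutator with $\cL$ shows that $\cL^2-n\cL$ commutes with $\Pi$.

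Since $\cL$ is symmetric and does not raise degrees, the polynomials form the orthogonal direct sum of the eigenspaces of $\cL^2-n\cL$. Each eigenspace is invariant under $\cL$ and $\Pi$, so it suffices to treat one of them. On it, the eigenvalues of $\cL$ lie in a set $\{t,n-t\}$. Hence $\nu(\cL)$ is a scalar $\nu$, and $\cL+\nu\succeq0$.

Write $f_1=\Pi f$ and $f_0=\Pi^\perp f$, with $L^2$ norms $t_1$ and $t_0$. The Cauchy--Schwarz inequality for the form $\cL+\nu$ gives
\[
\ip{f_1}{\cL f_0}^2\le(n-\ell+\nu)(\ell+\nu)\,t_1^2t_0^2 .
\]
With $x=(\ell-cn)/(c(1-c))$, the form $x(\Pi-c)+\cL+\nu/(1-c)$ takes the value
\[
\Bigl(\frac{\ell(1-c)}c+\frac\nu{1-c}\Bigr)t_1^2+\frac{c(n-\ell)+\nu}{1-c}\,t_0^2+2\ip{f_1}{\cL f_0}.
\]
The product of the first two coefficients is at least $\ell(n-\ell)+\nu\ell/c+\nu^2\ge(n-\ell+\nu)(\ell+\nu)$. So the form is nonnegative, and division by $x$ gives the left inequality.

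For the right inequality, $f_1=f-f_0$ implies $(n-\ell+\nu)t_1^2\le2\ip f{(\cL+\nu)f}+2(\ell+\nu)t_0^2$. Adding $\ell t_1^2$ to both sides completes the proof.
\end{proof}

\subsection{Polynomials of low degree}

\begin{lemma}\label{lem:poly}
Let $f$ be a polynomial in $(\Pi_1,\dots,\Pi_s)$ of degree at most $m$, with values in $\R^k$ and $\norm f_{L^2}=1$. Put $p=2m$. Then
\begin{equation}\label{eq:polyup}
\ip f{M_Xf}\le2\sum_j\alpha_j\norm{X_jf}_{L^2}^2+2\max_j\frac{\norm{X_j}_F^2}{n_j}+12p\max_j\frac{\norm{X_j}^2}{n_j}.
\end{equation}
If $S\succ0$, $0<c_j<\alpha_j$, and $\theta_j=c_j/(\ell_j-c_jn_j)$, then
\begin{equation}\label{eq:polylow}
\ip f{M_Xf}\ge\sum_jc_j\norm{X_jf}_{L^2}^2-\beta\ip f{Sf}-3p\max_j\theta_j\norm{X_j}^2,
\end{equation}
where $\beta=\max_j\theta_j\bigl((1-c_j)\norm{X_jS^{-1/2}}_F^2+p\norm{X_jS^{-1/2}}^2\bigr)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:one} to each $X_jf$. The resulting bounds involve only constant matrices and the operators $\cL_j$, and we evaluate them in a tensor model.

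Since $\tr\Pi$ is a positive constant, the map $\Theta$ that sends $F\in(\R^n)^{\otimes p}$ to its inner product with $\Pi^{\otimes m}$ is onto the scalar polynomials of degree at most $m$. It commutes with the rotations of the strata. Therefore $\Theta^*(\Theta\Theta^*)^{-1/2}$ embeds these polynomials isometrically in $(\R^n)^{\otimes p}$, and $L_{ab}$ becomes the sum of the actions of $E_{ab}$ on the $p$ factors. We may thus regard $f$ as an element of $\R^k\otimes(\R^n)^{\otimes p}$, and $\cL_j=\mathcal K_j-\mathcal F_j$, where
\[
\mathcal K_j=\sum_{r=1}^p\sum_{a,b\in\mathcal B_j}e_ae_b^\top\otimes(e_ae_b^\top)^{(r)},\qquad
\mathcal F_j=\sum_{r=1}^p\sum_{a,b\in\mathcal B_j}e_ae_b^\top\otimes(e_be_a^\top)^{(r)} .
\]
Here $(r)$ marks the factor acted upon. The summands are Brauer's contractions and flips \cite{Bra}.

We claim that, for any matrices $Y_j\in\R^{n_j\times d}$ and any $F\in\R^d\otimes(\R^n)^{\otimes p}$,
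\begin{equation}\label{eq:contract}
\sum_j\ip{Y_jF}{\mathcal K_jY_jF}\le\max_j\bigl(\norm{Y_j}_F^2+p\norm{Y_j}^2\bigr)\norm F^2 .
\end{equation}
Let $j(a)$ be the stratum of node $a$, and let $y_a\in\R^d$ be the corresponding row of $Y_{j(a)}$. For a scalar array $g$ indexed by a stratum and $p-1$ nodes, put
\[
(I_rg)(a_1,\dots,a_p)=y_{a_r}\,g\bigl(j(a_r);(a_i)_{i\ne r}\bigr).
\]
The left side of \eqref{eq:contract} is $\sum_r\norm{I_r^*F}^2$, so by duality it suffices to bound $\norm{\sum_rI_rg_r}^2$. The diagonal terms are $\norm{I_rg_r}^2=\sum_j\norm{Y_j}_F^2\norm{g_r(j;\cdot)}^2$. For $r\ne r'$, fix the other $p-2$ nodes. Let $g_{ji}$ be the restriction of $g_r(j;\cdot)$ to $a_{r'}\in\mathcal B_i$, and let $g'_{ij}$ be the restriction of $g_{r'}(i;\cdot)$ to $a_r\in\mathcal B_j$. The contribution to $\ip{I_rg_r}{I_{r'}g_{r'}}$ is
\[
\sum_{i,j}(Y_j^\top g'_{ij})^\top(Y_i^\top g_{ji})\le\frac12\sum_{i,j}\bigl(\norm{Y_j}^2\norm{g_{ji}}^2+\norm{Y_i}^2\norm{g'_{ij}}^2\bigr).
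\]
Summing gives $\norm{\sum_rI_rg_r}^2\le\sum_{r,j}(\norm{Y_j}_F^2+p\norm{Y_j}^2)\norm{g_r(j;\cdot)}^2$, which proves \eqref{eq:contract}.

Let $\mathcal N_j$ be the diagonal operator that counts the positions $r$ with $a_r\in\mathcal B_j$, so that $\sum_j\mathcal N_j=p$. Both $\mathcal K_j$ and $\mathcal F_j$ preserve the set of these positions. When this set is fixed and has $p'$ elements, we have $\norm{\mathcal F_j}\le p'$. We also have $0\preceq\mathcal K_j\preceq n_j+p'$, by \eqref{eq:contract} for one stratum with $Y_j=I$. Consequently,
\[
\cL_j\preceq\mathcal K_j+\mathcal N_j,\qquad \nu_j(\cL_j)\preceq2\mathcal N_j .
\]
Moreover, $\sum_jw_j\ip{X_jf}{\mathcal N_jX_jf}\le p\max_jw_j\norm{X_j}^2$ for any weights $w_j\ge0$. Now \eqref{eq:polyup} follows from \eqref{eq:contract} with $Y_j=X_j/\sqrt{n_j}$ and $F=f$. Inequality \eqref{eq:polylow} follows with $Y_j=\sqrt{\theta_j(1-c_j)}\,X_jS^{-1/2}$ and $F=S^{1/2}f$.
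\end{proof}

The Chebyshev argument familiar from Krylov methods turns such bounds into tail estimates.

\begin{lemma}\label{lem:cheb}
Let $H$ be a random symmetric $d\times d$ matrix with finite moments, and let $0\le a<b$. Suppose that $a\norm f_{L^2}^2\le\ip f{Hf}\le b\norm f_{L^2}^2$ for all $f=P(H)u$ with $u\in\R^d$ and $\deg P\le m$. Then
\[
\Prob\{\lambda_{\min}(H)\le0\}\le4d\,e^{-4m\sqrt{a/b}},\qquad \Prob\{\norm H\ge2b\}\le d\,4^{-m}.
\]
\end{lemma}

\begin{proof}
For fixed $u$, let $H_m$ be the compression of multiplication by $H$ to the span of $u,Hu,\dots,H^mu$ in $L^2$. Its spectrum lies in $[a,b]$, and $P(H)u=P(H_m)u$ when $\deg P\le m$. Summing over an orthonormal basis of vectors $u$ gives $\E\norm{P(H)}_F^2\le d\max_{[a,b]}P^2$.

The Chebyshev polynomial of degree $m$ for $[a,b]$ is bounded by $1$ on that interval. On $(-\infty,0]$ its modulus is at least $\frac12\bigl(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\bigr)^m\ge\frac12e^{2m\sqrt{a/b}}$. Markov's inequality gives the first bound. For the second, take $P(x)=x^m$.
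\end{proof}

\subsection{The lower bound on $\Lambda$}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Write $W=W(\bs c)$, $\eta=\eps/2$, and $J=\{j:c_j>0,\ \ell_j<n_j\}$. If $J$ is empty, then $M\succeq W\succ\lambda I$. Otherwise, for $j\in J$ put
\[
c_j'=c_j+\eta\alpha_j,\qquad X_j=\sqrt{c_j/c_j'}\;V_jW^{-1/2},
\]
and form $M_X$ from these strata. Let $M_0=\sum_{j\notin J}c_jW^{-1/2}W_jW^{-1/2}$, $B=\lambda W^{-1}$, and $S=I-B\succ0$. Then
\[
M_0+\sum_{j\in J}c_j'X_j^\top X_j=I,\qquad M_0+M_X\preceq W^{-1/2}MW^{-1/2}.
\]
It therefore suffices to show that $H=M_0+M_X-(1-\eps)B$ is positive definite with the stated probability.

For $j\in J$, let $y_j=c_j'\norm{X_jS^{-1/2}}_F^2=c_j\tr((W-\lambda I)^{-1}W_j)$. The hypotheses give
\begin{equation}\label{eq:slack}
\ell_j-c_j'n_j\ge(1-c_j)y_j+\eta\ell_j,\qquad c_j'\norm{X_j}^2\le\sigma^2\ell_j .
\end{equation}
In particular, $c_j'<\alpha_j$. Also $y_j\le\ell_j$, because $(1-c_j)y_j\le\ell_j-c_jn_j\le(1-c_j)\ell_j$.

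Take $m=\lfloor\eta^2/(32\sigma^2)\rfloor$, so that $p\sigma^2\le\eta^2/16$. Apply \eqref{eq:polylow} with $c_j'$ and $S+\frac\eta4I$ in place of $c_j$ and $S$. By \eqref{eq:slack},
\[
\beta\le\max_j\frac{(1-c_j)y_j+\eta\ell_j/4}{\ell_j-c_j'n_j}\le1-\frac{3\eta}4,\qquad 3p\max_j\theta_j\norm{X_j}^2\le\frac{3\eta}{16}.
\]
Since $S+B=I$, every normalized $f$ of degree at most $m$ satisfies
\[
\ip f{Hf}\ge\frac{3\eta}4-\frac\eta4-\frac{3\eta}{16}=\frac{5\eta}{16}.
\]
Next, $c_j'n_j\ge\eta\ell_j$ and $S\preceq I$ give $\norm{X_j}_F^2/n_j\le y_j/(\eta\ell_j)\le1/\eta$ and $\norm{X_j}^2/n_j\le\sigma^2/\eta$. Together with $\alpha_j\le c_j'/\eta$, inequality \eqref{eq:polyup} yields $\ip f{Hf}\le(4+12p\sigma^2)/\eta\le5/\eta$. By Lemma~\ref{lem:cheb}, the failure probability is at most
\[
4ke^{-m\eta}\le4e^{1/2}k\exp\bigl(-\eta^3/(32\sigma^2)\bigr)\le7k\exp\bigl(-\eps^3/(256\sigma^2)\bigr).\qedhere
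\]
\end{proof}

\subsection{A converse with additive error}

For a Lipschitz function $\phi$ of the projectors, put $|\nabla\phi|^2=\sum_j\norm{L^{(j)}\phi}_F^2/n_j$. For $n_j\ge3$, the group $SO(n_j)$ satisfies a logarithmic Sobolev inequality with constant $O(1/n_j)$ in the Frobenius metric. Tensorization and the Herbst argument \cite[Chapter~5]{Mec} give an absolute constant $C_0$ such that
\begin{equation}\label{eq:conc}
|\nabla\phi|\le\tau\ \text{ a.e.}\quad\Longrightarrow\quad\Prob\{|\phi-\E\phi|\ge t\}\le2e^{-t^2/(C_0\tau^2)}\quad\text{for all }t>0 .
\end{equation}
The next proof uses integration by parts for the resolvent, in the manner of Pastur and Vasilchuk \cite{PV}. The symbol $\lesssim$ hides absolute constants.

\begin{lemma}\label{lem:additive}
There is an absolute constant $C_1$ with the following property. Let $0<\eta\le1$ and $0<\sigma\le\eta^4/C_1$. Suppose that $\ell_j\ge\sigma^{-2}$ and $\norm{X_j}_F^2\le2n_j$ for all $j$, that $\sum_j\alpha_jX_j^\top X_j\preceq I$, and that $0\preceq B\preceq I$. If
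\[
\Prob\{M_X\succeq B\}>2e^{-\eta^2/(C_1\sigma^2)},
\]
then there are $\hat c_j\in(0,\alpha_j]$ and $\hat S\succ0$ such that, with $y_j=\hat c_j\tr(\hat S^{-1}X_j^\top X_j)$,
\[
\sum_j\hat c_jX_j^\top X_j-\hat S\succeq B-4\eta I,\qquad \hat c_jn_j+(1-\hat c_j)y_j\le(1+\eta)\ell_j .
\]
\end{lemma}

\begin{proof}
Write $M_j=X_j^\top\Pi_jX_j$. The hypotheses imply $\norm{X_j}^2\le\sigma^2n_j$. By \eqref{eq:grad}, a function $\phi$ of $M_X$ with gradient $\Gamma$ therefore satisfies
\begin{equation}\label{eq:chain}
|\nabla\phi|\le4\sigma\norm{\Gamma M_X^{1/2}}_F .
\end{equation}
The same holds with $M_j$ in place of $M_X$.

\emph{Truncation.} Let $g=\min\{0,\lambda_{\min}(M_X-B)\}$. Where $g<0$, a minimizing unit vector $v$ has $v^\top M_Xv\le1$, so $|\nabla g|\le4\sigma$ a.e. If $C_1\ge64C_0$, the hypothesis and \eqref{eq:conc} force $\E g\ge-\eta/2$, and then $\Prob\{g<-\eta\}\lesssim(\sigma/\eta)^4$. Put $\chi=\min\{1,(2+g/\eta)_+\}$. Then $|\nabla\chi|\le4\sigma/\eta$ and $\norm{1-\chi}_{L^4}\lesssim\sigma/\eta$.

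Let $H=M_X-B+3\eta I$. Set $R=H^{-1}$ where $\chi>0$, and $R=0$ elsewhere. Where $\chi>0$, we have $H\succeq\eta I$ and $M_X\preceq(2/\eta)H$. Hence $\chi R$ is Lipschitz, and
\[
\norm R\le1/\eta,\qquad\norm{R^{1/2}M_XR^{1/2}}\le2/\eta,\qquad\norm{M_X^{1/2}R}\le\sqrt2/\eta .
\]
Define
\[
G_j=X_jRX_j^\top,\quad z_j=\chi\tr(G_j\Pi_j^\perp),\quad\bar z_j=\E z_j,\quad\bar R=\E[\chi R],\quad\hat c_j=\frac{\ell_j}{n_j+\bar z_j}.
\]
We have $\norm{\Pi_jG_j}\lesssim\sigma\sqrt{n_j}/\eta$. Differentiating the three factors in $z_j=\chi\tr(R(X_j^\top X_j-M_j))$, and using \eqref{eq:chain} and $\norm{X_j}_F^2\le2n_j$, gives
\[
|\nabla z_j|\lesssim\frac\sigma\eta\cdot\frac{n_j}\eta+\frac{\sigma n_j}{\eta^2}+\frac{\sigma\sqrt{n_j}}\eta\lesssim\frac{\sigma n_j}{\eta^2}.
\]

\emph{Integration by parts.} Let $F=\chi X_jR$, and let $\cL_j$ act on its columns. The identity $\E\cL_j(\Pi_j^\perp F)=0$ and \eqref{eq:comm} give $\E[(n_j\Pi_j-\ell_jI)F]=\E[\Pi_j\cL_jF]$. Where $\chi>0$, we have $L_{ab}(X_jR)=-G_j(L_{ab}\Pi_j)X_jR$. Hence, by \eqref{eq:sum},
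\[
\Pi_j\cL_jF=\Pi_j\bigl(L^{(j)}\chi-\chi G_j\Pi_j^\perp-z_jI\bigr)X_jR\qquad\text{a.e.}
\]
Add $\bar z_j\E[\Pi_jF]$ to both expectations and multiply by $X_j^\top/(n_j+\bar z_j)$. The result is
\begin{equation}\label{eq:stein}
\Delta_j:=\E[\chi M_jR]-\hat c_jX_j^\top X_j\bar R=\E[\xi_jM_jR]+\E[X_j^\top\Pi_j\Xi_jX_jR],
\end{equation}
where
\[
\xi_j=\frac{\chi\bar z_j-z_j}{n_j+\bar z_j},\qquad\Xi_j=\frac{\Pi_j(L^{(j)}\chi-\chi G_j\Pi_j^\perp)}{n_j+\bar z_j}.
\]
The preceding estimates and \eqref{eq:conc} give $\norm{\xi_j}_{L^4}\lesssim\sigma/\eta^2$ and $\norm{\Xi_j}\lesssim\sigma/(\eta\sqrt{n_j})$.

\emph{The error terms.} For a fixed vector $w$, the beta distribution of $\norm{\Pi_jw}^2/\norm w^2$ gives $\E\norm{\Pi_jw}^4\le3\alpha_j^2\norm w^4$. For unit vectors $u$ and $v$, H\"older's inequality in \eqref{eq:stein} then yields
\[
|u^\top\Delta_jv|\lesssim\sqrt{\alpha_j}\,\norm{X_ju}\Bigl(\frac\sigma{\eta^2}\norm{\Pi_jX_jRv}_{L^2}+\frac{\sigma}{\eta\sqrt{n_j}}\norm{X_jRv}_{L^2}\Bigr).
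\]
Sum over $j$ by the Cauchy--Schwarz inequality, using $1/n_j\le\alpha_j$. This gives $\norm{\sum_j\Delta_j}\lesssim\sigma/\eta^3$. Since $\Pi_j$ has rank $\ell_j$, we also have
\[
|\tr\Delta_j|\le\frac{2\ell_j}\eta\,\E|\xi_j|+\ell_j\,\E\bigl[\norm{\Xi_j}\norm{G_j\Pi_j}\bigr]\lesssim\frac{\sigma\ell_j}{\eta^3}.
\]

\emph{Conclusion.} For large $C_1$ we have $\E\chi\ge\frac12$. For a unit vector $u$,
\[
(\E\chi)^2\le(u^\top\bar Ru)\,\E[\chi u^\top Hu]\le4\,u^\top\bar Ru .
\]
Thus $\hat S=\bar R^{-1}$ exists and has norm at most $16$. Taking expectations in $\chi HR=\chi I$ gives
\[
(\E\chi)I=\Bigl(\sum_j\hat c_jX_j^\top X_j-B+3\eta I\Bigr)\bar R+\sum_j\Delta_j .
\]
The matrix in parentheses therefore differs from $\hat S$ by $O(\sigma/\eta^3)$ in norm, which is at most $\eta$ for large $C_1$. This is the first assertion. Finally, $\tr\Delta_j=(1-\hat c_j)y_j/\hat c_j-\bar z_j$, and so
\[
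\hat c_jn_j+(1-\hat c_j)y_j=\ell_j+\hat c_j\tr\Delta_j\le(1+\eta)\ell_j.\qedhere
\]
\end{proof}

\subsection{The upper bound on $\Lambda$}

The additive error in Lemma~\ref{lem:additive} is too large when a few columns dominate $\E M$, as in Section~\ref{ssec:example}. Such columns act almost as linear constraints, so their weight can be reduced with little effect on $\Lambda$. To prove this, we need to know that they are well conditioned.

\begin{lemma}\label{lem:heavy}
Let $0<\eps\le1$. Let $Y$ have independent columns $\mathcal N(0,C_i)$ in $\R^k$, where $\sum_iC_i\preceq I$, $\tr C_i=1+\eps$, and $\norm{C_i}\le\sigma^2$. Then $Y^\top Y\succ(\eps^2/50)I$ with probability at least $1-Ck\,e^{-\eps^2/(C\sigma^2)}$.
\end{lemma}

\begin{proof}
Taking traces shows that $Y$ has at most $k$ columns. Write $Y=\sum_\iota g_\iota Y_\iota$, where $\iota=(i,a)$, $Y_\iota=C_i^{1/2}e_ae_i^\top$, and the $g_\iota$ are independent standard Gaussians. Multiplication by $g_\iota$ equals $\partial_\iota+\partial_\iota^*$, and $[\partial_\iota,\partial_{\iota'}^*]=\delta_{\iota\iota'}$. For matrices $\Gamma_\iota$ and a vector polynomial $f$ of degree at most $p$, it follows that
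\[
\Bigl\|\sum_\iota\Gamma_\iota\partial_\iota^*f\Bigr\|_{L^2}^2=\sum_\iota\norm{\Gamma_\iota f}_{L^2}^2+\sum_{\iota,\iota'}\ip{\Gamma_\iota\partial_{\iota'}f}{\Gamma_{\iota'}\partial_\iota f}.
\]
Let $\nabla_i$ denote the derivative in the variables $(g_{(i,a)})_a$. For $\Gamma_\iota=Y_\iota$, the last sum is $\sum_{i,i'}\ip{C_i^{1/2}\nabla_if_{i'}}{C_{i'}^{1/2}\nabla_{i'}f_i}$. For $\Gamma_\iota=Y_\iota^\top$, it is $\sum_i\E\tr((C_i^{1/2}\nabla_if)^2)$, where $\nabla_if$ is the Jacobian. In both cases its modulus is at most $\sigma^2\sum_\iota\norm{\partial_\iota f}_{L^2}^2\le p\sigma^2\norm f_{L^2}^2$.

Take $m=\lfloor\eps/(8\sigma^2)\rfloor$, $p=2m$, and $\norm f_{L^2}=1$. The first case shows that $\norm{\sum Y_\iota\partial_\iota^*f}_{L^2}^2$ lies between $1+3\eps/4$ and $1+5\eps/4$. The second case and duality give $\norm{\sum Y_\iota\partial_\iota f}_{L^2}^2\le1+\eps/4$. By the triangle inequality, $\eps/5\le\norm{Yf}_{L^2}\le3$. Apply Lemma~\ref{lem:cheb} to $H=Y^\top Y-(\eps^2/50)I$ with $a=\eps^2/50$ and $b=9$.
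\end{proof}

\begin{proposition}\label{prop:converse}
Let $0<\eps\le\frac1{10}$, $0<\delta\le\frac12$, and $\lambda>0$. Suppose that $\ell_j\ge h:=\lceil C_2\eps^{-56}\log(7k/\delta)\rceil$ for all $j$, where $C_2$ is a large absolute constant. If $\Prob\{\Lambda\ge\lambda\}>\delta$, then $\lambda\le(1+5\eps)\Psi((1+4\eps)\bs\ell)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a balanced metric.} We use a block version of the coherence-reducing reweighting of Cohen et al.\ \cite{CLMMPS}. By Brouwer's theorem, there is $\bs v\in(0,1]^s$ with
\[
v_j=\frac{(1+\eps)n_j}{\max\{(1+\eps)n_j,\ \tr(\bar W^{-1}W_j)\}},\qquad\bar W=\lambda I+\sum_jv_j\alpha_jW_j .
\]
Put $U_j=\sqrt{v_j}\,V_j\bar W^{-1/2}$, $B_0=\lambda\bar W^{-1}\preceq I$, and $J=\{j:v_j<1\}$. Then $\sum_j\alpha_jU_j^\top U_j\preceq I$, and hence $\norm{U_j}^2\le n_j/h$. Also $\norm{U_j}_F^2\le(1+\eps)n_j$, with equality for $j\in J$. In particular, $|J|\le k$.

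We claim that the following two statements hold together with probability at least $1-\delta/2$.
\begin{enumerate}
\item[(a)] $\sum_jU_j^\top\Pi_jU_j\preceq36I$.
\item[(b)] The map $d\mapsto(\Pi_jU_jd)_{j\in J}$ from $\R^k$ to $\bigoplus_{j\in J}\range(\Pi_j)$ has a right inverse of norm at most $22/\eps$.
\end{enumerate}
For (a), the right side of \eqref{eq:polyup} is at most $18$ when $p\le h$. By Lemma~\ref{lem:cheb}, the failure probability is at most $k4^{-\lfloor h/2\rfloor}$. For (b), apply Lemma~\ref{lem:heavy} to $Y=[U_j^\top\Omega_j/\sqrt{n_j}]_{j\in J}$ with $\sigma^2=1/h$. In addition, $\norm{\Omega_j}\le3\sqrt{n_j}$ for all $j\in J$ except with probability $ke^{-h/2}$ \cite[Theorem~II.13]{DS}. The adjoint of the map in (b) sends $(\Omega_jx_j/\sqrt{n_j})_{j\in J}$ to $Yx$. On these events it is bounded below by $\eps/(3\sqrt{50})\ge\eps/22$. The claim follows from the choice of $h$.

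\emph{Step 2: reducing the large weights.} Let $K=(308/\eps^2)^2$, $w_j=\min\{1,Kv_j\}$, and $X_j=\sqrt{w_j/K}\,V_j\bar W^{-1/2}$. For $u\in\R^k$, write
\[
\norm u_*^2=Ku^\top M_Xu=\sum_j\min\{K,v_j^{-1}\}\norm{\Pi_jU_ju}^2 .
\]
Assume (a), (b), and $\Lambda\ge\lambda$. By (b), there is a vector $d$ such that $\Pi_jU_jd=\Pi_jU_ju$ when $v_j<1/K$, such that $\Pi_jU_jd=0$ for the other $j\in J$, and such that $\norm d\le22\norm u_*/(\eps\sqrt K)$. The condition $\Lambda\ge\lambda$ means that $\sum_jv_j^{-1}U_j^\top\Pi_jU_j\succeq B_0$. Evaluating it at $u-d$, and using (a) for the strata outside $J$, we obtain
\[
\norm{B_0^{1/2}u}\le\norm d+\Bigl(\sum_jv_j^{-1}\norm{\Pi_jU_j(u-d)}^2\Bigr)^{1/2}\le\norm u_*+7\norm d\le(1+\eps/2)\norm u_* .
\]
Hence $M_X\succeq B:=(1-\eps)B_0/K$ with probability greater than $\delta/2$.

Since $X_j^\top X_j\preceq U_j^\top U_j$, Lemma~\ref{lem:additive} applies with $\sigma^2=1/h$ and $\eta=\eps^3/(4K)$. Here $\eta$ is a constant times $\eps^7$, which accounts for the power $\eps^{-56}$. Put $c_j=w_j\hat c_j$ and $S=K\bar W^{1/2}\hat S\bar W^{1/2}$. Then $y_j=c_j\tr(S^{-1}W_j)$, and the lemma gives
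\begin{equation}\label{eq:cert}
W(\bs c)-S\succeq(1-\eps)\lambda I-\eps^3\bar W,\qquad\hat c_jn_j+(1-\hat c_j)y_j\le(1+\eta)\ell_j .
\end{equation}

\emph{Step 3: absorbing the additive error.} Let $c_j'=c_j+\eps^2(1+\eps)v_j\alpha_j$ and $S'=S+\eps^2\bar W$. By \eqref{eq:cert},
\[
W(\bs c')-S'=W(\bs c)-S+\eps^3\bar W-\eps^2(1+\eps)\lambda I\succeq(1-2\eps)\lambda I .
\]
Note that $c_j'/(1+2\eps)\le\alpha_j$. Set $c_j''=1$ if $\alpha_j>1-\eps$, and $c_j''=c_j'/(1+2\eps)$ otherwise. With $\lambda''=\lambda(1-2\eps)/(1+2\eps)$, we get
\[
W(\bs c'')-\lambda''I\succeq S'/(1+2\eps)\succ0 .
\]
Thus $(\bs c'',\lambda'')$ is a design, and $\lambda\le(1+5\eps)\lambda''$. It remains to show that its costs are at most $(1+4\eps)\ell_j$.

If $\alpha_j>1-\eps$, the cost is $n_j\le(1+2\eps)\ell_j$. Otherwise, it is at most $c_j''n_j+(1-c_j'')y_j'$, where $y_j'=c_j'\tr(S'^{-1}W_j)$. In this case $1-\hat c_j\ge\eps$, and \eqref{eq:cert} gives $y_j\le(1+\eta/\eps)\ell_j\le(1+\eps)\ell_j\le n_j$. We distinguish two subcases.

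If $c_j\ge\eps\alpha_j$, then $c_j'\le(1+2\eps)c_j$. Hence $c_j''\le\hat c_j$ and $y_j'\le(1+2\eps)y_j$. Since $t\mapsto tn_j+(1-t)y_j$ is nondecreasing, the cost is at most $(1+2\eps)(1+\eta)\ell_j\le(1+4\eps)\ell_j$.

If $c_j<\eps\alpha_j$, then $c_j''n_j\le\eps\ell_j$. The joint convexity and homogeneity of $(x,S)\mapsto x^\top S^{-1}x$ give $S'^{-1}\preceq t^2S^{-1}+(1-t)^2\eps^{-2}\bar W^{-1}$ for $0\le t\le1$. With $t=c_j/c_j'$,
\[
y_j'\le ty_j+(1-t)(1+\eps)v_j\alpha_j\tr(\bar W^{-1}W_j)\le(1+\eps)^2\ell_j .
\]
The cost is at most $(\eps+(1+\eps)^2)\ell_j\le(1+4\eps)\ell_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a design with costs at most $((1-\eps)\ell_j-h_-)_+$. If $c_j>0$, then the cost in stratum $j$ is positive, so $\ell_j>h_-$. Theorem~\ref{thm:design} with $\sigma^2=1/h_-$ gives $\Prob\{\Lambda\le(1-\eps)\lambda\}\le\delta$. Letting $\lambda$ increase to its supremum proves the left inequality. The bound on $\vartheta$ follows from Proposition~\ref{prop:structural}.

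For the right inequality, let $h$ be the integer of Proposition~\ref{prop:converse} for $\eps/5$. Append $h$ zero rows to every $V_j$, and replace $(n_j,\ell_j)$ by $(n_j+h,\ell_j+h)$. A uniform subspace of dimension $\ell_j+h$ in $\R^{n_j+h}$ meets $\R^{n_j}$ in a uniform subspace of dimension $\ell_j$. Under this coupling, the modification does not decrease $\Lambda$. By \eqref{eq:cost}, it does not increase the function $\Psi$. Proposition~\ref{prop:converse} therefore gives $\Prob\{\Lambda\ge\lambda\}\le\delta$ for every $\lambda>(1+\eps)\Psi((1+\eps)\bs\ell+2h)$. Let $\lambda$ decrease to this value, and choose $C$ so that $h_+\ge2h$.
\end{proof}

\subsection{Design criterion and allocation}

\begin{proof}[Proof of Corollary~\ref{cor:phi}]
Let $b=\sqrt{1-\eps}>\sqrt\kappa$, $\bs c=b(b-\sqrt\kappa)\bs\alpha$, and $\lambda=(b-\sqrt\kappa)^2\Phi$. Then $W(\bs c)-\lambda I\succeq\sqrt\kappa\,(b-\sqrt\kappa)W(\bs\alpha)$, so
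\[
\cost_j(\bs c,\lambda)\le b(b-\sqrt\kappa)\ell_j+b\sqrt\kappa\,\ell_j=(1-\eps)\ell_j .
\]
Theorem~\ref{thm:design} applies with $\sigma=\sigma_0$, and $(1-\eps)\lambda=(b^2-b\sqrt\kappa)^2\Phi\ge(1-\eps-\sqrt\kappa)^2\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
We compare each projector with a Gaussian matrix by Jensen's inequality, as in \cite{Tro}. Let $\widehat V$ have $k$ orthonormal columns whose span contains $\range(V_j)$, and put $\psi(N)=\lambda_{\min}(\widehat V^\top N\widehat V)^{1/2}$. This function is concave on the positive semidefinite cone, and $\E[\Omega_j\Omega_j^\top\mid\Pi_j]=n_j\Pi_j$ by rotation invariance.

The variable $\psi(\Omega_j\Omega_j^\top)$ is the smallest singular value of an $\ell_j\times k$ standard Gaussian matrix. It is $1$-Lipschitz and has mean at least $\sqrt{\ell_j}-\sqrt k$ \cite[Theorem~II.13]{DS}. Jensen's inequality and Gaussian concentration give
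\[
\E e^{-t\psi(n_j\Pi_j)}\le\E e^{-t\psi(\Omega_j\Omega_j^\top)}\le e^{-t(\sqrt{\ell_j}-\sqrt k)+t^2/2}.
\]
So $\psi(n_j\Pi_j)\ge\sqrt{\ell_j}-\sqrt k-t\ge\frac12\sqrt{\ell_j}$ except with probability $e^{-t^2/2}$. On this event $V_j^\top\Pi_jV_j\succeq\frac14\alpha_jW_j$, and we sum over $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
For (i), take a design of level $\lambda$ with total cost at most $\ell^*(\lambda)+\frac12$. Set
\[
\ell_j=\min\bigl\{n_j,\ \lceil\cost_j(\bs c,\lambda)/(1-\eps)+h_-\rceil\bigr\}
\]
if $c_j>0$, and $\ell_j=0$ otherwise. Apply Theorem~\ref{thm:design} with $\sigma^2=1/h_-$.

For (ii), Theorem~\ref{thm:main} gives $\Psi((1+\eps)\bs\ell+h_+)>\lambda$. The costs are nondecreasing in the level, so $\ell^*(\lambda)\le(1+\eps)\ell+sh_+$.

The first inequality in (iii) is immediate. For the second, $W(\bs c)\succeq\lambda I$ implies $W(\bs c)-(1-\theta)\lambda I\succeq\theta W(\bs c)$, and $\sum_jc_j\tr(W(\bs c)^{-1}W_j)=k$.

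For (iv), fix $a=\sum_j\pi_jc_j>\lambda$. The total cost is $\sum_jc_jn_j+\frac k{a-\lambda}\sum_j\pi_jc_j(1-c_j)$, which is concave in $\bs c$. Its minimum over this slice of the cube is attained at a vertex of the slice, and such a vertex has at most one fractional entry.
\end{proof}

\begin{proof}[Proof of \eqref{eq:example}]
Fix the ratios $x_1/k$ and $x_2/k$, with $0<x_1<k<x_1+x_2$. For a design, write $c_1+c_2-2\lambda=kd/n_2$, so that $\cost_j=c_jn_j+c_j(1-c_j)n_2/d$. The budget constraints imply $n_2c_2\le x_2$ and, since $x_1<n_1$, also $n_2c_1\le x_1d$. Hence $d\le x_2/(k-x_1)$ and $c_j=O(k/n_2)$.

Up to factors $1+O(k/n_2)$, the constraints are therefore $n_2c_1\le x_1d$ and $n_2c_2\le x_2d/(1+d)$. It follows that
\[
2n_2\Psi(\bs x)=\max_{d>0}\Bigl(\frac{x_2d}{1+d}-(k-x_1)d\Bigr)+o(k)=\bigl(\sqrt{x_2}-\sqrt{k-x_1}\bigr)^2+o(k).
\]
For fixed $\eps$ and $\delta$, we have $h_\pm\le\eps\ell_j$ when $k$ is large. Apply Theorem~\ref{thm:main}, use this formula with $\bs x=(1\pm2\eps)\bs\ell$, and let $\eps,\delta\to0$.
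\end{proof}

\end{document}
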